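# Ridge Regularized VAR Inference without Stability: A Uniform Berry–Esseen Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ridge estimator of a vector autoregression is known to be asymptotically normal in a fixed, stable model. I prove a finite-sample bound on the error of this approximation that covers every coefficient matrix in a ball and needs only four moments. The error is of order $T^{-1/2}$ uniformly over all non-explosive models, whatever their unit roots and Jordan structure. Explosive roots cost at most a logarithm unless they nearly have two independent eigenvectors, and a lower bound shows that the resulting threshold is sharp. With sub-Gaussian errors and bounded orders of integration, the number of series may grow almost as fast as $T^{1/3}$. This exponent is also sharp.

## 1 Introduction

Ballarin (2021, Theorem 1) proves that the ridge estimator of a VAR is asymptotically normal, with a bias determined by the penalty. That theorem concerns one stable model of fixed dimension and gives no rate. Yet penalized VARs are often fitted to persistent data, whose roots cannot be placed on a known side of the unit circle. This paper removes the stability assumption and measures the approximation error uniformly in the coefficients.

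First, I bound the distance between the estimator and an explicit normal law by $C(1+\kappa_T)/\sqrt T$, plus a term for the convergence of the penalty. The constant does not depend on the roots. The index $\kappa_T$ is zero for every non-explosive model, so even the rate survives at the boundary of the stable region. For a single series, $\kappa_T\le\log T+C$ for all coefficients, explosive ones included.

Second, I let the number of series $K$ grow. No sparsity is imposed, and any number of roots may lie on the unit circle.

Lastly, I prove lower bounds. The rate $T^{-1/2}$ and the dimension exponent $1/3$ cannot be improved. For $K\ge2$, the approximation is uniform over spectral radii up to $1+r_T$ exactly when $r_T=o(T^{-1/2})$.

**Related Literature.** Limit theory for ridge regression goes back to Knight and Fu (2000). Montiel Olea et al. (2026) approximate its distribution under non-negligible penalties, and Lahiry and Tieplova (2026) study debiased ridge in high-dimensional time series regression.

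For least squares, Bose (1988) gives refined approximations in a fixed stable autoregression. The pointwise theory with unit roots, including the singular normal limit, is due to Chan and Wei (1988) and Sims, Stock and Watson (1990). Nielsen (2008) shows that a geometrically multiple explosive root causes inconsistency; see also Phillips and Magdalinos (2013). The pointwise dichotomy is thus known for least squares. The contribution here is the uniform bound and its rate.

The uniform results I know of restrict the roots. Mikusheva (2007) and Inoue and Kilian (2020) allow one root near unity. Magdalinos and Petrova (2025) treat a scalar root anywhere on the real line, using an instrumental variable estimator. Montiel Olea and Plagborg-Møller (2021) allow several near-unit roots that enter through a diagonal factor. The closest work is Holberg and Ditlevsen (2023), who approximate the sample moments of a VAR(1) uniformly by Ornstein–Uhlenbeck functionals. They allow more general errors than I do and describe the superconsistent directions more finely. However, they exclude explosive and seasonal roots and nontrivial Jordan blocks near the circle, keep $K$ fixed, and state no rate.

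Simchowitz et al. (2018), Sarkar and Rakhlin (2019) and Zhou and Tu (2026) bound the size of the least squares error in finite samples. Mikusheva and Sølvsten (2023) study the bias caused by many predetermined regressors.

**Outline.** Section 2 sets up the estimator, and Section 3 defines the two objects in the bound. Section 4 contains the main theorem, Section 5 treats growing dimension, and Section 6 gives the lower bounds. Section 7 concludes. All proofs are in the Appendix.

**Notation.** I write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius and $\preceq$ for the semidefinite order. A star denotes the conjugate transpose, and $\mathbb E[X;\mathcal E]=\mathbb E[X1_{\mathcal E}]$. For random vectors,
$$\operatorname{dist}(X_1,X_2)=\sup_{\|a\|=1}\ \sup_h\ |\mathbb Eh(a'X_1)-\mathbb Eh(a'X_2)|,$$
where $h$ ranges over the 1-Lipschitz functions bounded by one. The Kolmogorov distance is unsuitable here because the normal law may be singular.

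## 2 Ridge Regularized VAR Estimation

Consider the $K$-dimensional model
$$y_t=A_1y_{t-1}+\dots+A_py_{t-p}+u_t,\qquad t=1,\dots,T.$$
Put $d=Kp$, $B=(A_1,\dots,A_p)$, $\beta=\operatorname{vec}B$ and $z_t=(y_t',\dots,y_{t-p+1}')'$. With $Y=(y_1,\dots,y_T)$, $Z=(z_0,\dots,z_{T-1})$ and $U=(u_1,\dots,u_T)$, the model reads $Y=BZ+U$. Let $V=ZZ'$ and $\hat\Gamma=V/T$.

The ridge estimator with penalty $\Lambda\succeq0$ and centering $\beta_0$ is
$$\hat\beta=\operatorname{vec}\hat B=(\hat\Gamma\otimes I_K+\Lambda)^{-1}\big(T^{-1}\operatorname{vec}(YZ')+\Lambda\beta_0\big).$$
Any value may be assigned when the inverse does not exist. Setting $\Lambda=0$ gives the least squares estimator $\hat\beta^{LS}$. The residual covariance is $\hat\Sigma_u=(Y-\hat BZ)(Y-\hat BZ)'/T$.

Write $\Sigma_u=\operatorname{Var}u_t$, $u_t=\Sigma_u^{1/2}\varepsilon_t$ and $E=(\varepsilon_1,\dots,\varepsilon_T)$. In companion form,
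$$z_t=\mathbb Az_{t-1}+D\varepsilon_t,\qquad D=(\Sigma_u^{1/2},0,\dots,0)'.$$

## 3 Precision and Explosive Degeneracy

### 3.1 Limiting Precision

Without stability there is no stationary covariance $\Gamma$, but its inverse has a natural extension. Define
$$\Gamma_n=\sum_{j=0}^{n-1}\mathbb A^jDD'(\mathbb A')^j,\qquad \Psi=\lim_{n\to\infty}\Gamma_n^{-1}.\tag{1}$$
The limit exists because $\Gamma_n$ increases and $\Gamma_p\succ0$. In a stable model, $\Psi=\Gamma^{-1}$. For an AR(1) with coefficient $a$ and unit error variance, $\Psi=\max(1-a^2,0)$.

### 3.2 Degeneracy Index

For an eigenvalue $\omega$ of $\mathbb A$, let $\varsigma(\omega)$ be the second smallest singular value of $\mathbb A-\omega I$, capped at one. Set $\varsigma=1$ if $d=1$. Thus $\varsigma(\omega)=0$ exactly when $\omega$ has two independent eigenvectors. Define
$$\kappa_T=\max_{\omega}\ \min\Big\{T\log\max(1,|\omega|),\ \log\frac{T}{\varsigma(\omega)}\Big\}.$$
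Three cases illustrate its size.

- If $\rho(\mathbb A)\le1+h/T$, then $\kappa_T\le h$. In particular, $\kappa_T=0$ for all non-explosive models.
- If $\varsigma(\omega)\ge T^{-q}$ for every explosive root, then $\kappa_T\le(1+q)\log T$.
- If $K=1$, then $\mathbb A-\omega I$ has a triangular submatrix of order $p-1$ with unit diagonal. Hence $\kappa_T\le\log T+C$ on bounded sets of coefficients.

## 4 Uniform Inference

Fix a constant $R\ge2$.

**Assumptions**

**I.** The $\varepsilon_t$ are i.i.d. with mean zero and covariance $I_K$, and $\mathbb E(v'\varepsilon_t)^4\le R\|v\|^4$ for all $v$. Moreover, $R^{-1}I\preceq\Sigma_u\preceq RI$.

**II.** $\|B\|\le R$. The initial value $z_0$ is independent of $(\varepsilon_t)_{t\ge1}$, and $\mathbb E\|z_0\|^2\le Rd$.

**III.** The matrix $\bar\Lambda\succeq0$ and the vector $\delta$ are deterministic, with $\|\bar\Lambda\|\le R$ and $\|\delta\|^2\le Rd$.

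Any fixed model with nonsingular error covariance, four error moments and a square-integrable start satisfies I and II for some $R$. Assumption III names the targets of the penalty. The penalty and centering themselves may depend on the sample in any way. Their distance from the targets is measured by
$$\Delta_T=\|\Lambda-\bar\Lambda\|+\|\sqrt T\Lambda(\beta_0-\beta)-\delta\|,\qquad \pi_T=\big(\mathbb E\min(1,\Delta_T^2)\big)^{1/2}.$$
Let $\Psi_K=\Psi\otimes I_K$, $M=(I+\Psi_K\bar\Lambda)^{-1}$ and
$$\mathcal Z\sim\mathcal N\big(M\Psi_K\delta,\ M(\Psi\otimes\Sigma_u)M'\big).$$

**Theorem 1.** *Under Assumptions I–III there is a constant $C$, depending only on $K,p,R$, such that for all $T\ge2$,*
$$\operatorname{dist}\big(\sqrt T(\hat\beta-\beta),\mathcal Z\big)\le C\Big(\frac{1+\kappa_T}{\sqrt T}+\pi_T\Big).$$
*Along any sequence of models with $K,p,R$ fixed, $\kappa_T=o(T)$ and $\pi_T\to0$, each of*
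$$\hat\Gamma^{-1}-\Psi,\qquad \hat\beta-\beta,\qquad \hat\Sigma_u-\Sigma_u$$
*is $O_P\big(\sqrt{(1+\kappa_T)/T}\big)$.*

Theorem 1 of Ballarin (2021) is a special case. There the model is fixed and stable, $\sqrt T\Lambda\to_P\Lambda_0$ and $\beta_0\to_P\underline\beta_0$. Taking $\bar\Lambda=0$ and $\delta=\Lambda_0(\underline\beta_0-\beta)$ gives $\kappa_T=0$ and $\pi_T\to0$. Taking $\bar\Lambda\ne0$ and $\delta=0$ gives that paper's theorem on inference with shrinkage.

If $\Lambda=\Lambda_0/\sqrt T$ and $\beta_0$ is fixed, then $\pi_T=O(T^{-1/2})$. The error is then $O(T^{-1/2})$ uniformly over all non-explosive models.

The proof starts from two exact identities. When $V$ is invertible, put
$$N_1=V^{-1/2}ZE',\qquad N_2=V^{-1/2}(V\Psi-TI).$$
Then
$$\sqrt T(\hat B^{LS}-B)=\frac{UZ'\Psi}{\sqrt T}-\frac{\Sigma_u^{1/2}N_1'N_2}{\sqrt T},\qquad \hat\Gamma^{-1}-\Psi=-\frac{\hat\Gamma^{-1/2}N_2}{\sqrt T}.\tag{2}$$
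The filter that maps the errors to $\Psi z_t$ has bounded gain, however persistent $z_t$ is. This makes the leading term uniformly close to normal. The next result controls the remainder.

**Proposition 1.** *Under Assumptions I and II there are $c,C>0$, depending only on $K,p,R$, with the following property. For each $\ell\in[1+\kappa_T,cT]$ there is an event $\mathcal E$, on which $V$ is invertible, such that*
$$\mathbb P(\mathcal E^c)\le Ce^{-\ell},\qquad \mathbb E[\|N_1\|^4;\mathcal E]\le C\ell^2,\qquad \mathbb E[\|N_2\|_F^2;\mathcal E]\le C\ell .$$

### 4.1 Studentized Statistics

Let $\vartheta(\beta)$ be a twice continuously differentiable scalar function, such as a reduced-form impulse response at a fixed horizon. Put
$$\sigma^2=\nabla\vartheta(\beta)'(\Psi\otimes\Sigma_u)\nabla\vartheta(\beta),\qquad \hat\sigma^2=\nabla\vartheta(\hat\beta)'(\hat\Gamma^{-1}\otimes\hat\Sigma_u)\nabla\vartheta(\hat\beta).$$

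**Corollary 1.** *Consider any sequence of models satisfying I–III with $K,p,R$ fixed, $\bar\Lambda=0$, $\delta=0$, $\pi_T\to0$ and $\kappa_T=o(\sqrt T)$.*

*(a) If $\sqrt T\sigma/(1+\kappa_T)\to\infty$, then $\sqrt T(\vartheta(\hat\beta)-\vartheta(\beta))/\hat\sigma\to_d\mathcal N(0,1)$.*

*(b) Let $a_T/(1+\kappa_T)\to\infty$, and let $q$ be the $1-\alpha/2$ standard normal quantile. With no condition on $\sigma$, the interval*
$$\vartheta(\hat\beta)\pm\max\{q\hat\sigma/\sqrt T,\ a_T/T\}$$
*has asymptotic coverage at least $1-\alpha$.*

## 5 Inference with Many Series

Let $L_T=\log\big(T\max_{0\le j\le T}\|\mathbb A^j\|\big)$.

**Theorem 2.** *Let Assumptions I–III hold with $\bar\Lambda=0$, and suppose $\mathbb Ee^{v'\varepsilon_t}\le e^{R\|v\|^2/2}$ for all $v$. There is a constant $C$, depending only on $p$ and $R$, such that for all $K$ and all $T\ge2$,*
$$\operatorname{dist}\big(\sqrt T(\hat\beta-\beta),\mathcal Z\big)\le C\Big(\frac{(KL_T)^{3/2}}{\sqrt T}+K\pi_T\Big).$$

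Suppose $\|\mathbb A^j\|\le R(1+j)^R$, which expresses a bounded order of integration. Then the first term vanishes when $K=o(T^{1/3}/\log T)$. For an arbitrary non-explosive matrix, the Schur form gives $L_T\le CK\log T$, so $K=o(T^{1/6}/\sqrt{\log T})$ suffices.

## 6 Sharpness

**Theorem 3.** *(a) Fix a model satisfying I–III, with $\pi_T\to0$. If an explosive root has two independent eigenvectors, then $\hat\beta$ is inconsistent.*

*Now let $p=1$, $A_1=\rho I_K$, $u_t\sim\mathcal N(0,I_K)$, $z_0=0$, $\Lambda=\bar\Lambda=0$ and $\delta=0$.*

*(b) For fixed $K\ge2$ there is $c>0$ such that, for all large $T$ and all $\rho\in[1,2]$,*
$$\operatorname{dist}\big(\sqrt T(\hat\beta-\beta),\mathcal Z\big)\ge c\min\{1,(1+\kappa_T)/\sqrt T\}.$$

*(c) If $\rho=1$, $K^3/T\to\infty$ and $K\log T=o(T)$, this distance does not tend to zero.*

By Theorem 1 and part (a), the normal limit holds in a fixed model if and only if all explosive roots are geometrically simple. In part (b), $\kappa_T=T\log\rho$. The upper bound is therefore attained along the whole path from a unit root to a fixed explosive root.

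## 7 Conclusion

The normal approximation for ridge VAR estimators holds at rate $T^{-1/2}$ on the entire non-explosive region. In fixed dimension, it can fail only near explosive roots with several eigenvectors.

Some questions remain open. I have not shown that the factor $\log T$ is needed for geometrically simple explosive roots, or that the dependence on $\varsigma(\omega)$ is optimal when $\varsigma(\omega)>0$. The constants are not explicit, and the model has no deterministic terms.

# Appendix

Constants $c,C>0$ depend only on $p$ and $R$ unless stated otherwise. Let $\mathcal F_t=\sigma(z_0,\varepsilon_1,\dots,\varepsilon_t)$.

## A Preliminaries

### A.1 Deterministic Bounds

For a pair $(A,D)$ with $A$ of order at most $d$, define $\Gamma_n$ and $\Psi$ as in (1), and put $\psi_j=\Psi A^jD$. Call the pair a *system* if $\|A\|,\|D\|\le C$ and $\Gamma_p\succeq cI$. Every system has $\|\Psi\|\le C$.

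The VAR is a system. Indeed, $(D,\mathbb AD,\dots,\mathbb A^{p-1}D)$ is a bounded block unitriangular matrix with $p$ block rows, multiplied by $I_p\otimes\Sigma_u^{1/2}$.

If the orthonormal columns of $Q$ span an $A'$-invariant subspace, then $Q'A=(Q'AQ)Q'$. The *quotient* $(Q'AQ,Q'D)$ has Gramians $Q'\Gamma_nQ$, so it is a system with the same constants.

**Lemma A.1.** *For a system, let $Q$ span the invariant subspace of $A'$ for the eigenvalues of modulus less than one, and let $\Gamma_s=\lim_n Q'\Gamma_nQ$.*

*(a) $\Psi=Q\Gamma_s^{-1}Q'=\sum_{j\ge0}\psi_j\psi_j'$.*

*(b) If $x_t=Ax_{t-1}+De_t$, then $\sum_{t\ge0}\|\Psi x_t\|^2\le C\big(x_0'\Psi x_0+\sum_{t\ge1}\|e_t\|^2\big)$.*

*(c) $\sup_{|\zeta|=1}\|\sum_j\psi_j\zeta^j\|\le C$ and $\sum_j(j+1)\|\psi_j\|_F^2\le Cd$.*

*Proof.* (a) Since $\Gamma_n^{-1}\succeq Q(Q'\Gamma_nQ)^{-1}Q'$, we have $\Psi\succeq Q\Gamma_s^{-1}Q'$. Conversely, $\Psi\preceq\Gamma_n^{-1}$ gives $\Psi\Gamma_n\Psi\preceq\Psi$. Each $v$ in the range of $\Psi$ therefore has $\sum_j\|D'(A')^jv\|^2<\infty$. As $\Gamma_p\succ0$, this forces $(A')^jv\to0$. Hence $\Psi=Q\Psi_sQ'$ for some $\Psi_s$, and $\Psi\preceq\Gamma_n^{-1}$ gives $\Psi_s\preceq(Q'\Gamma_nQ)^{-1}$. This proves the first equality. The second follows from $\Psi\Gamma_n\Psi\to\Psi$.

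(b) By (a), we may pass to the stable quotient. Then $\Psi=\Gamma^{-1}$, where $\Gamma=A\Gamma A'+DD'\succeq cI$. With $q_t=\Psi x_t$, expanding the squares gives the dissipation identity (cf. Willems, 1972)
$$x_{t-1}'\Psi x_{t-1}+\|e_t\|^2-x_t'\Psi x_t=\|\Gamma^{1/2}(q_{t-1}-A'q_t)\|^2+\|e_t-D'q_t\|^2 .$$
Let $S=x_0'\Psi x_0+\sum\|e_t\|^2$. Summation shows that $x_t'\Psi x_t\le S$ and
$$\sum_{t\ge1}\|q_{t-1}-A'q_t\|^2+\sum_{t\ge1}\|D'q_t\|^2\le CS .$$
For $j<p\le t$,
$$D'(A')^jq_t=D'q_{t-j}-\sum_{i<j}D'(A')^{j-1-i}(q_{t-i-1}-A'q_{t-i}).$$
Thus $c\sum_{t\ge p}\|q_t\|^2\le\sum_{t\ge p}q_t'\Gamma_pq_t\le CS$. For $t<p$, use $\|q_t\|^2\le Cx_t'\Psi x_t$.

(c) The supremum is the $\ell^2$ operator norm of the filter, so (b) with $x_0=0$ bounds it. Next apply (b), with zero input, to each column of $A^iD$, and sum over $i$. The right sides total $C\sum_i\operatorname{tr}(D'(A')^i\Psi A^iD)=C\operatorname{rank}\Psi$. ∎

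**Lemma A.2.** *Suppose a system satisfies $A^m\Gamma_m(A')^m\preceq e^b\Gamma_m$, with $m\ge p$ and $b\ge1$. Put $n=2m$ and $W_j=\Gamma_n^{-1}A^jD\,1\{j<n\}$. Let $W_{j,i}$ be the $i$th row of $W_j$, and let $a_i=\sup_{|\zeta|=1}\|\sum_jW_{j,i}\zeta^j\|$. Then*
$$\sum_j\|W_j-\psi_j\|_F^2\le Cdb/n,\qquad \sum_ia_i^2\le Cdb .$$

*Proof.* By Lemma A.1(a), the first sum equals $\operatorname{tr}(\Gamma_n^{-1}-\Psi)$. Its bound is trivial if $b>m$. Otherwise put $r_0=e^{-2b/m}\ge e^{-2}$. For $r\in[r_0,1]$, the pairs $(rA,D)$ are systems with common constants. I mark their quantities by the argument $r$.

The function $\operatorname{tr}\Psi(r)$ is nonincreasing and is an infimum of continuous functions, so it is left-continuous. The reciprocals of the root moduli cut the range of $r$ into finitely many intervals, closed on the left, on which $Q$ is constant. On each of them the function is smooth, and
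$$-\frac{d\operatorname{tr}\Psi(r)}{d\log r}=2\sum_jj\|\psi_j(r)\|_F^2\le Cd .$$
Hence $\operatorname{tr}(\Psi(r_0)-\Psi)\le Cdb/n$.

The hypothesis gives
$$\Gamma_\infty(r_0)-\Gamma_n(r_0)\preceq\sum_{i\ge2}e^{-3bi}\Gamma_m\preceq\tfrac12e^{-4b}\Gamma_m\preceq\tfrac12\Gamma_\infty(r_0).$$
Since $(I-X)^{-1}\preceq I+2X$ for $0\preceq X\preceq I/2$,
$$\Gamma_n^{-1}\preceq\Gamma_n(r_0)^{-1}\preceq\Psi(r_0)+2\sum_{j\ge n}\psi_j(r_0)\psi_j(r_0)'.$$
The last sum has trace at most $Cd/n$. This proves the first claim.

The Fejér mean $\sum_{j<n}(1-j/n)\psi_j\zeta^j$ is bounded by $C$, by Lemma A.1(c). Comparing with it and applying Cauchy–Schwarz,
$$a_i\le C+\Big(\sum_jj\|\psi_{j,i}\|^2\Big)^{1/2}+\Big(n\sum_j\|W_{j,i}-\psi_{j,i}\|^2\Big)^{1/2}.$$
Square and sum over $i$. ∎

The next lemma is a form of the power sum inequality of Turán (1984).

**Lemma A.3.** *Let $\bar\rho=\max(1,\rho(A))$. For $N\ge m\ge d$, we have $\Gamma_N\preceq C_d(N/m)^{2d}\bar\rho^{2N}\Gamma_m$, where $C_d$ depends only on $d$.*

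*Proof.* A divided difference of order $i$ of $x^q$, at points of the closed unit disc, is bounded by $\binom qi$. Newton interpolation at the eigenvalues and the Cayley–Hamilton theorem therefore give, for any $F$ of order at most $d$ with $\rho(F)\le1$,
$$F^q=\sum_{i<d}c_{qi}F^i,\qquad |c_{qi}|\le C_d(1+q)^{d-1}.\tag{3}$$
Take $h=\lfloor m/d\rfloor$ and $F=(A/\bar\rho)^h$. By Cauchy–Schwarz,
$$A^{hq}\Gamma_h(A')^{hq}\preceq C_d(1+q)^{2d-2}\bar\rho^{2hq}\Gamma_{hd}.$$
Sum over $0\le q\le N/h$. ∎

### A.2 Probability Bounds

Let $S$ be a real or complex vector that is an affine function of the $\varepsilon_t$. Assumption I, independence and Minkowski's inequality give $\mathbb E\|S\|^4\le C(\mathbb E\|S\|^2)^2$. By the Paley–Zygmund inequality there is $p_0=p_0(R)\in(0,1)$ with
$$\mathbb P\big(\|S\|^2\ge\tfrac14\mathbb E\|S\|^2\big)\ge p_0.\tag{4}$$

The following lemma is a fourth-moment version of a recursion of Lai and Wei (1982).

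**Lemma A.4.** *Let $X_t$ be $\mathcal F_{t-1}$-measurable matrices, and let $V_0\succ0$ be deterministic. Put $V_t=V_0+\sum_{s\le t}X_sX_s'$ and $\nu_t=\|V_t^{-1/2}\sum_{s\le t}X_s\varepsilon_s\|^2$. For $L>0$,*
$$\mathbb E[\nu_T^2;\ \log\det V_T-\log\det V_0\le L]\le CL^2 .$$

*Proof.* Replace $X_t$ by zero from the first $t$ at which $\log\det V_t-\log\det V_0>L$. This preserves predictability and changes nothing on the stated event. Since
$$h_t:=\operatorname{tr}(X_t'V_t^{-1}X_t)\le\log\det V_t-\log\det V_{t-1},$$
we now have $H_t:=\sum_{s\le t}h_s\le L$. Expanding $\nu_t$ and using $V_t\succeq V_{t-1}$,
$$\mathbb E_{t-1}\nu_t\le\nu_{t-1}+h_t,\qquad \mathbb E_{t-1}\nu_t^2\le\nu_{t-1}^2+C(h_t\nu_{t-1}+h_t^2).$$
The first inequality gives
$$\mathbb E_{t-1}[(L-H_t)\nu_t]\le(L-H_{t-1})\nu_{t-1}-h_t\nu_{t-1}+Lh_t .$$
Summing yields $\mathbb E\sum h_t\nu_{t-1}\le L^2$. Now sum the second inequality. ∎

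**Lemma A.5.** *Let $\chi=T^{-1/2}\operatorname{vec}(UZ'\Psi)$. Then $\mathbb E\|\chi\|^2\le Cd^2$. For each unit vector $a$, the 1-Wasserstein distance between $a'\chi$ and $\mathcal N(0,a'(\Psi\otimes\Sigma_u)a)$ is at most $C\sqrt{d/T}$.*

*Proof.* The moment bound follows from martingale orthogonality and Lemma A.1. Write $a=\operatorname{vec}H$. By Lemma A.1(b), the contribution of $z_0$ to $a'\chi$ has second moment at most $Cd/T$. The rest is
$$S=\sum_{1\le s<t\le T}\varepsilon_t'H_{ts}\varepsilon_s,\qquad H_{ts}=T^{-1/2}\Sigma_u^{1/2}H\psi_{t-s-1}.$$
Let $\mathcal H$ be the symmetric block matrix with these lower blocks and zero diagonal blocks. Put $h_{ts}=\|H_{ts}\|_F$ and $\sigma_S^2=\operatorname{Var}S$. Lemma A.1 gives
$$0\le a'(\Psi\otimes\Sigma_u)a-\sigma_S^2\le Cd/T,\qquad \|\mathcal H\|^2\le C/T,\qquad \varrho^2:=\max_t\sum_sh_{ts}^2\le C/T .$$

Expand the fourth cumulant of $S$ over quadruples of edges $\{s,t\}$. Only connected multigraphs with no vertex of degree one contribute. These are a quadruple edge, two adjacent double edges, a triangle with one doubled edge, and a four-cycle.

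Each summand of $S$ has $L^4$ norm at most $Ch_{ts}$. By Cauchy–Schwarz, the first three types therefore total $O(\varrho^2\sigma_S^2)$. A four-cycle contributes the trace of the product of its blocks. Up to a combinatorial factor, these traces sum to $\operatorname{tr}\mathcal H^4+O(\varrho^2\sigma_S^2)$, and $\operatorname{tr}\mathcal H^4\le2\|\mathcal H\|^2\sigma_S^2$. Hence $|\mathbb ES^4-3\sigma_S^4|\le C\sigma_S^2/T$.

Theorem 1.3 of Döbler and Peccati (2017) applies to any degenerate, possibly non-symmetric, U-statistic $W=\sum W_{st}$ of order two with unit variance and finite fourth moment. It bounds the Wasserstein distance to $\mathcal N(0,1)$ by an absolute constant times
$$|\mathbb EW^4-3|^{1/2}+\max_t\Big(\sum_s\operatorname{Var}W_{st}\Big)^{1/2}.$$
Taking $W=S/\sigma_S$ and rescaling puts $S$ within $C/\sqrt T$ of $\mathcal N(0,\sigma_S^2)$. This is trivial if $\sigma_S=0$. Correcting the variance costs at most $C\sqrt{d/T}$. ∎

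## B The Remainder

Sums over $t$ in this section run over $0\le t<T$ unless indicated, and $T_1=\lfloor T/3\rfloor$.

### B.1 A Regression Bound

Let $x_t=Ax_{t-1}+D\varepsilon_t$ for a system $(A,D)$, where $x_0$ is $\mathcal F_0$-measurable and $\mathbb E\|x_0\|^2\le Rd$. Let $n$ and $b$ be as in Lemma A.2. With the convention $\varepsilon_s=0$ for $s\le0$, put
$$\xi_t=\sum_{j<n}A^jD\varepsilon_{t-j},\qquad \tau=\Big\|T^{-1}\sum_t\Gamma_n^{-1/2}\xi_t\xi_t'\Gamma_n^{-1/2}\Big\|.$$
Minkowski's inequality gives $\mathbb E\tau^2\le Cd^2$.

I allow additional regressors $g_t$, which will stand in for the explosive directions. They must be $\mathcal F_{T_1}$-measurable, vanish for $t<2T_1$, and satisfy $\sum g_tg_t'=I$. Let $\bar x_t=(x_t',g_t')'$ have dimension at most $d$; either block may be absent. Put $J=(I,0)'$, $\bar V=\sum\bar x_t\bar x_t'$ and
$$\bar N_1=\bar V^{-1/2}\sum\bar x_t\varepsilon_{t+1}',\qquad \bar N_2=\bar V^{-1/2}\Big(\sum\bar x_tx_t'\Psi-TJ\Big).$$

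**Lemma B.1.** *There is $C_0=C_0(p,R)$ such that the following holds. Suppose $L\ge1$, $d\,\Gamma_{T+p}\preceq e^L\Gamma_n$ and $T/n\ge C_0dL$. Then, on an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le Ce^{-L}$,*
$$V_0\preceq\bar V\preceq Ce^{3L}V_0,\qquad V_0:=c\operatorname{diag}(T\Gamma_n,\ e^{-3L}I).\tag{5}$$
*Moreover, for every unit vector $a$,*
$$\mathbb E[\|\bar N_1a\|^4;\mathcal E]\le C(dL)^2,\qquad \mathbb E[\|\bar N_2\|_F^2;\mathcal E]\le C(1+\mathbb E\tau^2)^{1/2}\,db\,T/n .$$

*Proof.* **Gram matrix.** Since $\mathbb Ex_0x_0'\preceq Cd\,\Gamma_p$, we have $\mathbb Ex_tx_t'\preceq Cd\,\Gamma_{T+p}$. If the first block is present, the hypothesis also gives $d\le e^L$. By Markov's inequality for traces, outside probability $Ce^{-L}$,
$$\sum x_tx_t'\preceq e^{3L}T\Gamma_n,\qquad \tau\le e^{3L}.$$

For the lower bound I use the block small-ball method of Simchowitz et al. (2018). Fix $v$ with $v'\Gamma_nv=1$. By (4), conditionally on $\mathcal F_s$, the sum $\sum_{t=s+n}^{s+2n-1}(v'x_t)^2$ is at least $n/4$ with probability at least $p_0$. Apply this for $s=0,2n,4n,\dots$. Binomial domination and Chernoff's inequality give
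$$\mathbb P\Big(\sum_{t<T_1}(v'x_t)^2<cT\Big)\le e^{-cT/n}.$$
Take a net of such $v$, in the norm $\|\Gamma_n^{1/2}\cdot\|$, with mesh a small multiple of $e^{-3L/2}$. It has at most $e^{CdL}$ points. For $C_0$ large, a union bound and the upper estimate give $\sum_{t<T_1}x_tx_t'\succeq cT\Gamma_n$ outside further probability $e^{-L}$. These events define $\mathcal E$.

Because $g_t=0$ for $t<T_1$, on $\mathcal E$ every $v=(v_1',v_2')'$ satisfies $v'\bar Vv\ge cTv_1'\Gamma_nv_1$. Consequently
$$\|v_2\|\le\|\bar V^{1/2}v\|+\Big(\sum(v_1'x_t)^2\Big)^{1/2}\le Ce^{3L/2}\|\bar V^{1/2}v\| .$$
This proves (5). Lemma A.4 with $X_{t+1}=\bar x_ta'$ then gives the bound for $\bar N_1$.

**Decomposition.** Put $w_t=\Gamma_n^{-1}\xi_t=\sum_jW_j\varepsilon_{t-j}$ and $\tilde x_t=\bar x_t-J\xi_t$. Then
$$\bar V^{1/2}\bar N_2=\sum\bar x_t(\Psi x_t-w_t)'+J\Big(\sum\xi_tw_t'-TI\Big)+\sum\tilde x_tw_t'.$$
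I bound the squared Frobenius norm of each term after multiplication by $\bar V^{-1/2}$.

**First term.** It contributes at most $\sum\|\Psi x_t-w_t\|^2$. Here $\Psi x_t-w_t=\Psi A^tx_0+\sum_j(\psi_j-W_j)\varepsilon_{t-j}$. By Lemmas A.1(b) and A.2, the expectation is at most $CdbT/n$.

**Second term.** By (5), it contributes at most $C\|(T\Gamma_n)^{-1/2}(\sum\xi_tw_t'-TI)\|_F^2$. The mean of $\sum\xi_tw_t'-TI$ is $-\sum_{j<n}(j+1)A^jDW_j'$. The block row $(\Gamma_n^{-1/2}A^jD)_{j<n}$ has norm one, so this mean contributes at most
$$CT^{-1}\sum_{j<n}(j+1)^2\|W_j\|_F^2\le Cdb .$$

For the variance, stack the errors in a vector $\varepsilon$. Entry $(k,i)$ of $\Gamma_n^{-1/2}\sum\xi_tw_t'$ is $\varepsilon'\mathcal X_k'\mathcal W_i\varepsilon$, where the filter matrices satisfy $\|\mathcal X_k\|_F^2\le T$ and $\|\mathcal W_i\|\le a_i$. The off-diagonal time blocks give variance at most $2Ta_i^2$. The diagonal terms are independent. Each has second moment at most $Ca_i^2$, since the corresponding block columns of $\mathcal X_k$ and $\mathcal W_i$ have Frobenius norms at most $1$ and $a_i$. The total contribution is at most $Cd\sum a_i^2\le Cd^2b$.

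**Third term.** The vector $\tilde x_t$ is $\mathcal F_{\max(t-n,0)}$-measurable. Thus column $i$ is the martingale $\sum_sX_s\varepsilon_s$, with predictable $X_s=\sum_{t\ge s}\tilde x_tW_{t-s,i}$. On $\mathcal E$,
$$\sum_sX_sX_s'\preceq a_i^2\sum_t\tilde x_t\tilde x_t'\preceq Ca_i^2(1+\tau)\bar V\preceq a_i^2e^{CL}V_0 .$$
Apply Lemma A.4 to $X_s/a_i$. The column contributes at most $Ca_i^2(1+\tau)\nu_T$, where $\mathbb E[\nu_T^2;\mathcal E]\le C(dL)^2$. Cauchy–Schwarz and summation over $i$ give $C(1+\mathbb E\tau^2)^{1/2}d^2bL$. Since $dL\le T/n$, the lemma follows. ∎

### B.2 Proof of Proposition 1

Constants may now depend on $K$. Let $G>1$ be a large constant, to be fixed in Step 6. The constants $C$ in Steps 2–6 do not depend on $G$.

**Step 1: splitting the spectrum.** One of the $d+1$ intervals $(G^i\ell,G^{i+1}\ell]$, $0\le i\le d$, contains none of the numbers $T\log|\omega|$. Replace $\ell$ by its left endpoint; this affects only the final constants. Every root is now either *slow*, with $T\log|\omega|\le\ell$, or *fast*, with $T\log|\omega|>G\ell$.

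Let $Q$ and $\tilde Q$ be orthonormal bases of the corresponding invariant subspaces of $\mathbb A'$. Put $x_t=Q'z_t$ and $f_t=\tilde Q'z_t$. Both follow quotient systems.

**Step 2: the slow system.** Choose $n=2m$ with $C_1\ell\le T/n\le2C_1\ell$, where $C_1\ge1$. Since $\ell\le cT$, we can arrange $m\ge d$. Lemma A.3 gives
$$\Gamma_{2m}\preceq C\Gamma_m,\qquad d\,\Gamma_{T+p}\preceq C(C_1\ell)^{2d}e^{4\ell}\Gamma_n .$$
For a large constant $C_1$, Lemma B.1 therefore applies with $b\le C$ and $\ell\le L\le C\ell$. For any allowed $g_t$, it gives $\bar N_1$ and $\bar N_2$ the bounds claimed for $N_1$ and $N_2$. If there is no fast root, the proof is complete.

Otherwise, $\kappa_T\le\ell$ forces
$$T\le e^\ell,\qquad \varsigma(\omega)\ge e^{-\ell}\ \text{ for every fast root }\omega.\tag{6}$$

**Step 3: the fast system.** Write $f_t=Ff_{t-1}+\tilde D\varepsilon_t$, in dimension $k$. Since $\|F\|\le C$ and $|\det F|\ge1$, we have $\|F^{-1}\|\le C$. Also $e^{G\ell/T}\le\|F\|$. Applying (3) to $e^{G\ell/T}F^{-1}$ gives
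$$\|F^{-t}\|\le e^{C\ell-G\ell t/T},\qquad 0\le t\le T.\tag{7}$$
Following Anderson (1959), put $\zeta_t=F^{-t}f_t=f_0+\sum_{s\le t}F^{-s}\tilde D\varepsilon_s$, and let $\zeta=\zeta_{T_1}$. Outside probability $Ce^{-\ell}$, we have $\|f_0\|+\sum_{s\le T}\|\varepsilon_s\|\le Te^\ell$. Then
$$\max_{t\le T}\|\zeta_t\|\le e^{C\ell},\qquad \max_{T_1\le t\le T}\|\zeta_t-\zeta\|\le e^{(C-G/3)\ell}.\tag{8}$$

**Step 4: anti-concentration.** Let $l$ be a unit vector with $l^*F=\omega l^*$. I claim that
$$\mathbb P(|l^*\zeta|<e^{-C\ell})\le e^{-\ell}.\tag{9}$$
Let $h$ be the least integer with $|\omega|^h\ge16/p_0$, so that $|\omega|^h\le C$. Put $X=\sum_{s=1}^h\omega^{-s}l^*\tilde D\varepsilon_s$ and $\gamma^2=\mathbb E|X|^2$. The bound $\Gamma_p\succeq cI$ implies $\|l^*\tilde D\|\ge c$, and hence $\gamma\ge c$.

The function $\varphi(a)=\min(1,4\gamma/|a|)$ satisfies
$$\mathbb E\varphi(\omega^h(a+X))\le(1-p_0/2)\varphi(a),\qquad a\in\mathbb C.$$
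Indeed, for $|a|\le4\gamma$, (4) bounds the left side by $1-p_0+8|\omega|^{-h}$. For $|a|>4\gamma$, splitting on $|X|>|a|/2$ bounds it by $4\gamma^2/|a|^2+2|\omega|^{-h}\varphi(a)\le\varphi(a)/2$.

Iterating $j=\lceil2\ell/p_0\rceil$ times gives $\mathbb E\varphi(l^*f_{jh})\le e^{-\ell}$. Since $|\omega|^{jh}\le e^{C\ell}$ and $|\omega|^T>e^{G\ell}$, we have $jh\le T_1$ for large $G$. Now $\omega^{jh}l^*\zeta=l^*f_{jh}+\tilde X$, where $\tilde X$ is independent of $f_{jh}$ and $\mathbb E|\tilde X|^2\le2\gamma^2$. Chebyshev's inequality gives $\mathbb P(|a+\tilde X|<\gamma)\le\varphi(a)$ for every $a$. This proves (9).

**Step 5: cyclicity.** This step is a quantitative form of the test of Hautus (1969). Work on the event where (8) holds and $|l^*\zeta|\ge e^{-C\ell}$ for every fast root.

The matrix $F'$ is a restriction of $\mathbb A'$. By the min–max principle and (6), $\|w^*(F-\omega I)\|\ge e^{-\ell}\|w\|$ whenever $w\perp l$. Decomposing $v\in\mathbb C^k$ along $l$ and its orthogonal complement gives
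$$\|v\|\le e^{C\ell}\big(\|v^*(F-\omega I)\|+|v^*\zeta|\big).$$
Apply this successively to the rows $v^*\prod_{i\le j}(F-\omega_iI)$, $0\le j<k$, where $\omega_1,\dots,\omega_k$ list the fast roots with multiplicity. The full product vanishes by Cayley–Hamilton. Therefore
$$\|v\|\le e^{C\ell}\max_{i<k}|v^*F^i\zeta|.\tag{10}$$

**Step 6: replacing the fast regressors.** Put $\tilde f_t=F^t\zeta\,1\{t\ge2T_1\}$ and $S=\sum\tilde f_t\tilde f_t'$. Apply (10) to $(F')^{T-k}v$ and then use (7). For $v\in\mathbb R^k$ and $0\le t\le T$, this gives
$$\|(F')^tv\|\le e^{C\ell-G\ell(T-t)/T}\|S^{1/2}v\| .$$
In particular, $S$ is invertible. Use the first bound in (8) for $t<2T_1$, and the second for $t\ge2T_1$. The result is
$$\|v\|+\max_{t<T}|v'(f_t-\tilde f_t)|\le e^{(C-G/3)\ell}\|S^{1/2}v\|.\tag{11}$$
Let $g_t=S^{-1/2}\tilde f_t$, using any fixed allowed array when $S$ is singular. These regressors meet the conditions of Lemma B.1. Let $\mathcal E$ be the intersection of that lemma's event with the event of Step 5.

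Write any $v\in\mathbb R^d$ as $Qv_1+\tilde Qv_2$, and put $\bar v=(v_1',v_2'S^{1/2})'$. Then $v'z_t=\bar v'\bar x_t+r_t$, with $r_t=v_2'(f_t-\tilde f_t)$. By (5), (6) and (11), we can fix $G$ so large that, on $\mathcal E$,
$$\|v_2\|+\max_t|r_t|\le T^{-2}\|\bar V^{1/2}\bar v\| .$$
Hence $\|V^{1/2}v\|\ge\frac12\|\bar V^{1/2}\bar v\|$, and $V$ is invertible.

Lemma A.1(a) gives $\Psi=Q\Psi_xQ'$, where $\Psi_x$ belongs to the slow system. Thus
$$v'(V\Psi-TI)=\bar v'\bar V^{1/2}\bar N_2Q'+\sum r_t(\Psi z_t)'-Tv_2'\tilde Q',$$
and likewise $v'ZE'=\bar v'\bar V^{1/2}\bar N_1+\sum r_t\varepsilon_{t+1}'$. Dividing by $\|V^{1/2}v\|$ and maximizing over $v$,
$$\|N_1\|\le2\|\bar N_1\|+\frac2{T^2}\sum\|\varepsilon_{t+1}\|,\qquad \|N_2\|\le2\|\bar N_2\|+\frac2{T^2}\sum\|\Psi z_t\|+\frac2T .$$
The added terms have bounded fourth and second moments, respectively. Step 2 completes the proof. ∎

## C Proofs of the Main Results

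### C.1 Reduction to the Remainder

Put $\hat\Psi_K=\hat\Gamma^{-1}\otimes I_K$, $\hat M=(I+\hat\Psi_K\Lambda)^{-1}$ and $e=\sqrt T(\hat\beta^{LS}-\beta)$. The normal equations give
$$\sqrt T(\hat\beta-\beta)=\hat M\big(e+\hat\Psi_K\sqrt T\Lambda(\beta_0-\beta)\big),\qquad \hat\beta-\hat\beta^{LS}=\hat\Psi_K\Lambda(\beta_0-\hat\beta).\tag{12}$$
For positive semidefinite $X_1,X_2$, the Woodbury identity gives $\|(I+X_1X_2)^{-1}\|\le1+\|X_1\|\|X_2\|$. In particular, $\|M\|\le C$.

Suppose $\|N_2\|\le\sqrt T$ and $\Delta_T\le1$. Then (2) gives $\|\hat\Gamma^{-1}\|\le C+\|\hat\Gamma^{-1}\|^{1/2}$, and so
$$\|\hat\Gamma^{-1}\|+\|\hat M\|\le C,\qquad \|\hat\Gamma^{-1}-\Psi\|\le C\|N_2\|/\sqrt T,\qquad \|e\|\le C\sqrt d\,\|N_1\|.\tag{13}$$
The resolvent identity yields $\|\hat M-M\|\le C(\Delta_T+\|\bar\Lambda\|\|N_2\|/\sqrt T)$.

Let $\Upsilon=(\sqrt d+\|N_1\|)(1+\|N_2\|_F)$, with $\Upsilon=\infty$ if $V$ is singular. By (2), $\|e-\chi\|\le C\Upsilon/\sqrt T$. On the event $\{\Upsilon\le\sqrt T,\ \Delta_T\le1\}$, these estimates give
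$$\big\|\sqrt T(\hat\beta-\beta)-M(\chi+\Psi_K\delta)\big\|\le C(1+\sqrt d\|\bar\Lambda\|)\frac{\Upsilon}{\sqrt T}+C\Delta_T(\sqrt d+\|\chi\|).$$
Lemma A.5 and Cauchy–Schwarz now imply
$$\operatorname{dist}\big(\sqrt T(\hat\beta-\beta),\mathcal Z\big)\le C\Big[(1+\sqrt d\|\bar\Lambda\|)\,\mathbb E\min\Big(1,\frac\Upsilon{\sqrt T}\Big)+d\pi_T+\sqrt{\frac dT}\Big].\tag{14}$$

### C.2 Upper Bounds

**Proof of Theorem 1.** Constants may depend on $K$. We may assume that $T$ is large and $\ell_0:=1+\kappa_T\le\sqrt T$, since otherwise the bound is trivial. For $1\le i\le\lceil\log T\rceil$, let $\mathcal E_i$ be the event of Proposition 1 with $\ell=i\ell_0$, and let $\mathcal E_0=\emptyset$. By Hölder's inequality, $\Upsilon1_{\mathcal E_i}$ has $L^{4/3}$ norm at most $Ci\ell_0$. Splitting according to the first event that occurs,
$$\mathbb E\min\Big(1,\frac\Upsilon{\sqrt T}\Big)\le\frac C{\sqrt T}\sum_ii\ell_0\,\mathbb P(\mathcal E_{i-1}^c)^{1/4}+\frac CT\le\frac{C\ell_0}{\sqrt T}.$$
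Together with (14), this proves the bound.

If $\kappa_T=o(T)$, Proposition 1 shows that $N_1$ and $N_2$ are $O_P(\sqrt{\ell_0})$. The rates for $\hat\Gamma^{-1}$ and $\hat\beta$ follow from (12) and (13). Finally,
$$\hat\Sigma_u=T^{-1}UU'-T^{-1}\Sigma_u^{1/2}N_1'N_1\Sigma_u^{1/2}+(\hat B-\hat B^{LS})\hat\Gamma(\hat B-\hat B^{LS})'.$$
The first term is $\Sigma_u+O_P(T^{-1/2})$, and the second is $O_P(\ell_0/T)$. By (12), the third has trace $\|\hat\Psi_K^{1/2}\Lambda(\beta_0-\hat\beta)\|^2=O_P(\ell_0/T)$. ∎

**Proof of Corollary 1.** Put $\epsilon_T=(1+\kappa_T)/\sqrt T$. For every vector $a$, the second identity in (2) implies
$$\big|\|\hat\Psi_K^{1/2}a\|-\|\Psi_K^{1/2}a\|\big|\le\|N_2\|\|a\|/\sqrt T .$$
With the rates in Theorem 1, this gives $\hat\sigma=\sigma(1+o_P(1))+O_P(\epsilon_T)$.

Theorem 1 also gives $\sqrt T(\hat\beta-\beta)=O_P(1)$, so $\sqrt T\Lambda(\beta_0-\hat\beta)=o_P(1)$. By (2), (12), the last display and a Taylor expansion,
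$$\sqrt T(\vartheta(\hat\beta)-\vartheta(\beta))=\nabla\vartheta(\beta)'\chi+\sigma\,o_P(1)+O_P(\epsilon_T).$$
Lemma A.5 now proves (a).

For (b), pass to a subsequence on which $\sigma/\epsilon_T$ either diverges or is bounded. In the first case, apply (a). In the second, the estimation error is $O_P((1+\kappa_T)/T)=o_P(a_T/T)$. ∎

**Proof of Theorem 2.** We may assume that $T$ is large and $KL_T\le T^{1/3}$. Then $cI\preceq\Gamma_p$ and $d\,\Gamma_{T+p}\preceq e^{CL_T}I$. Apply Lemma B.1 to $x_t=z_t$, without additional regressors, taking $b=L=CL_T$ and $T/n$ of order $dL$. Its event has probability at least $1-C/T$.

Within each residue class modulo $n$, the vectors $\Gamma_n^{-1/2}\xi_t$ are independent and uniformly sub-Gaussian. A matrix with $N$ independent, centered, uniformly sub-Gaussian columns in $\mathbb R^d$ has spectral norm at most $C(\sqrt N+\sqrt d)$ in $L^4$, by the usual net argument (Vershynin, 2018, Section 4.4). Summing over classes gives $\mathbb E\tau^2\le C$. Hence $\mathbb E[\|N_2\|_F^2;\mathcal E]\le C(dL_T)^2$.

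By Theorem 1 of Abbasi-Yadkori et al. (2011), for a unit vector $a$, with probability at least $1-e^{-x}$,
$$\|(V_0+V)^{-1/2}ZE'a\|^2\le R\Big(\log\frac{\det(V_0+V)}{\det V_0}+2x\Big).$$
Take a $1/2$-net of the unit sphere with at most $5^K$ points, and let $x=K\log5+\log T$. With (5), this gives $\|N_1\|^2\le CdL_T$ outside probability $C/T$. Thus $\mathbb E\min(1,\Upsilon/\sqrt T)\le C(dL_T)^{3/2}/\sqrt T$, and (14) applies. ∎

### C.3 Lower Bounds

**Proof of Theorem 3.** Let $P$ project onto the row space of $Z$. Put $N=\|EP\|_F$ and $\Theta=\Sigma_u^{-1/2}(\hat B^{LS}-B)$, so that $\Theta Z=EP$.

Suppose $|\omega|>1$ and $\omega$ has two independent left eigenvectors. Choose a left eigenvector $l$, depending on the sample, with $l^*z_T=0$. The rows $\phi=l^*Z$ and $\upsilon=l^*DE$ then satisfy $\|\omega\phi+\upsilon\|\le\|\phi\|$. Therefore
$$2|\omega|\|\phi\|\|\upsilon P\|\ge(|\omega|^2-1)\|\phi\|^2+\|\upsilon\|^2 .$$
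The arithmetic–geometric mean inequality gives $\|\upsilon P\|^2\ge(1-|\omega|^{-2})\|\upsilon\|^2$. Since $l^*D\ne0$,
$$N^2\ge(1-|\omega|^{-2})\lambda_{\min}(EE').\tag{15}$$

I use the forward decomposition found in Nielsen (2008). Let $\Pi$ be the spectral projection of $\mathbb A$ for the explosive roots. Put $x_t=(I-\Pi)z_t$ and $\eta_t=\sum_{j\ge1}\mathbb A^{-j}\Pi D\varepsilon_{t+j}$, with inverses taken on the range of $\Pi$. Then
$$z_t+\eta_t=x_t+\mathbb A^t(\Pi z_0+\eta_0).$$
With $H=(\eta_0,\dots,\eta_{T-1})$ and the trace inner product,
$$N^2=\langle E,\Theta(Z+H)\rangle-\langle E,\Theta H\rangle.\tag{16}$$

*(a)* First, $\hat\Gamma^{-1}=O_P(1)$, by an argument of Lai and Wei (1985). Let $\sum_{i=0}^dc_ix^{d-i}$, with $c_0=1$, be the characteristic polynomial of $\mathbb A$. For $t\ge d$,
$$\sum_{i=0}^dc_iz_{t-i}=\sum_{j<d}\Big(\sum_{i\le j}c_i\mathbb A^{j-i}\Big)D\varepsilon_{t-j}.$$
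This moving average has nonsingular covariance, because $\Gamma_d\succ0$. Its sample second moment matrix is bounded above by a constant times $\hat\Gamma$. The law of large numbers proves the claim.

Suppose $\hat\beta$ were consistent. Then (12) gives $\Theta=o_P(1)$. Hence $\|\Theta H\|_F=o_P(\sqrt T)$ and $\|\Theta(Z+H)\|_F=O_P(\sqrt T)$.

The entries of $\mathbb A^t\Pi$, as sequences in $t<T$, span a deterministic space of bounded dimension. Let the coordinates of $g_t$ form an orthonormal basis of it. Each row of $\Theta(Z+H)$ has the form $(v_1'x_t+v_2'g_t)_t$, with $v_1=o_P(1)$. For some $q\ge1$ we have $\sum\|x_t\|^2=O_P(T^q)$, and hence $\|v_2\|^2=O_P(T^q)$.

Apply Lemma A.4 to the regressors $(x_t',g_t')'$ with $V_0=T^{-q}I$. The log-determinant ratio is $O_P(\log T)$, so
$$\langle E,\Theta(Z+H)\rangle=O_P(\sqrt{T\log T}).$$
Thus (16) gives $N^2=o_P(T)$, which contradicts (15).

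*(b)* Constants may depend on $K$. Here $\mathcal Z=0$ and $\kappa_T=T\log\rho$. It suffices to show that
$$\mathbb P\big(\|\Theta\|_F\ge c(1+\kappa_T)/T\big)\ge c,$$
since one can then apply the test function $\min(1,|x|)$ to a suitable coordinate.

Suppose $\kappa_T\ge1$. The rows of $Z+H$ are multiples of a deterministic unit vector $g\propto(\rho^t)_{t<T}$. By (16),
$$N^2\le\|Eg\|\big(N+\|\Theta\|_F\|H\|_F\big)+\|\Theta\|_F\|EH'\|_F .$$
We have $\mathbb E\|Eg\|^2=K$ and $\mathbb E\|H\|_F^2\le CT/\log\rho\le CT^2$. Also $\rho EH'=EE'+\sum_{t=1}^T\varepsilon_t\eta_t'$, where the last summands are uncorrelated, so $\mathbb E\|EH'\|_F^2\le CT^2$. With (15), we get with probability at least $1/2$,
$$c\kappa_T\le N^2\le C(1+T\|\Theta\|_F).$$
This settles the case $\kappa_T\ge C_*$, for a large constant $C_*$.

If $\kappa_T\le C_*$, then $\mathbb E\operatorname{tr}V\le CT^2$. The entry $(EZ')_{11}$ is a centered Gaussian quadratic form, with variance at least $cT^2$ and kurtosis at most 15. The Paley–Zygmund and Markov inequalities give $\|\Theta\|\ge\|EZ'\|/\|V\|\ge c/T$ with probability at least $c$.

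*(c)* Summing the increments of $z_tz_t'$ gives
$$2\operatorname{tr}\Theta=z_T'V^{-1}z_T-\operatorname{tr}(EE'V^{-1}).$$
Here $\Gamma_n=nI$. Lemma B.1, with $L=C\log T$ and $n$ of order $T/(K\log T)$, gives $V\succeq cTnI$ with probability tending to one. Let $\bar z$ be the average of $z_{T-n},\dots,z_{T-1}$. Then $\bar z'V^{-1}\bar z\le1/n$ and $\mathbb E\|z_T-\bar z\|^2\le Kn$. Hence
$$z_T'V^{-1}z_T=O_P(K\log T/T).$$

Next, cut the sample into $\lfloor K/2\rfloor$ nearly equal blocks, and replace each $z_t$ by the first value in its block. The resulting matrix has rank at most $K/2$, and its squared Frobenius distance from $Z$ is $O_P(T^2)$. The smallest $\lceil K/2\rceil$ eigenvalues of $V$ therefore sum to $O_P(T^2)$. By Cauchy–Schwarz, $(\operatorname{tr}V^{-1})^{-1}=O_P(T^2/K^2)$.

Since $K=o(T)$, we have $EE'\succeq TI/2$ with probability tending to one. As $K/\log T\to\infty$, the negative term in $2\operatorname{tr}\Theta$ dominates, and its size is at least of order $K^2/T$. The unit contrast $\sqrt{T/K}\operatorname{tr}\Theta$ therefore tends to $-\infty$ in probability, whereas $\mathcal Z=0$. ∎
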